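# When Is Inner Well-Posedness of a Polynomial Hybrid System Decidable? Exact Tests and Hölder Bounds for the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuity results for the optimal cost of a hybrid system rest on inner well-posedness, a property of solutions that is usually verified through sufficient conditions. We study systems with polynomial control-affine flows, semialgebraic data, and jumps that land in the flow or jump set. When the flows have no input, we give necessary and sufficient algebraic conditions for nominal inner well-posedness. When they have inputs, we show that this property is undecidable. We then consider a stronger property, in which solutions must survive weakly small input errors and a small margin at the guards. For continuous jump maps, it again has an exact algebraic characterization, which accounts for all measurable inputs. Both tests run in polynomial time when the dimensions are fixed. Passing either test implies that approximate solutions are shadowed by true ones at a Hölder rate. For pre-forward complete systems and locally Lipschitz costs with a free, penalized horizon, the optimal cost is then locally Hölder continuous, and an Euler transcription converges to it at an algebraic rate.

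## 1. Introduction

Optimal control problems for hybrid systems are solved numerically, for instance inside predictive controllers [4]. The computed answer is useful only if small errors in the initial condition, the input and the model have a small effect on the cost. This can fail in very simple systems, since a small error may remove a jump or end a solution.

Altın and Sanfelice [1] traced the question to two properties of solutions. Outer well-posedness says that limits of solutions are solutions, and it follows from the hybrid basic conditions [3]. Inner well-posedness [2] says that every solution can be imitated from nearby initial conditions. Together with an assumption on jump times, the two give continuity of the optimal cost.¹ Sufficient conditions for inner well-posedness and its relatives use transversality, tangent cones or uniqueness [2, 5, 6, 7]. Convergent simulation schemes have been obtained by assuming a form of continuous dependence [8].

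Two questions remain. Can one tell from the data whether a system is inner well-posed? If it is, how fast do approximations of the optimal cost converge? The tangent cone conditions in [1] already fail for the bouncing ball, which is treated there by a separate argument, and the continuity results come without rates.

There is reason to doubt that an exact test exists. Inner well-posedness concerns all solutions over all horizons, and hybrid reachability is undecidable [11]. Even for linear flows without jumps, bounded-time hyperplane reachability has been shown decidable only under Schanuel's conjecture [12]. On the other hand, invariance of a semialgebraic set under a polynomial flow is decidable [9, 10]. Inner well-posedness asks for more than invariance, because it also involves how long nearby trajectories take to reach the jump set (Section 7.2).

¹ For a minimum, the outer property gives lower semicontinuity and the inner property gives upper semicontinuity. The arXiv version of [1] interchanges these words, which does not affect its continuity theorem.

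### 1.1 Problem Formulation and Contributions

We consider

$$
\mathcal H:\quad
\begin{cases}
\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x), & x\in C,\ u\in U,\\
x^+\in G(x), & x\in D,
\end{cases}
\tag{1}
$$

with $x\in\mathbb R^n$, and put $X:=C\cup D$. The following is in force throughout.

**Assumption 1.** The $f_i$ are polynomial. The set $U$ is nonempty, compact, convex and semialgebraic. The sets $C$ and $D$ are closed and semialgebraic. The map $G$ is locally bounded and has a closed semialgebraic graph, $\operatorname{dom}G=D$, and $G(D)\subset X$.

The hybrid basic conditions then hold. The flows are *input-free* if $m=0$. Decisions can still be made at jumps, as in impulsive, switched and sampled-data control.

Given a cost $\mathcal J(T,J,\eta)\ge0$, let $h(\xi,T,J)$ be the infimum of $\mathcal J(T,J,x(T,J))$ over solutions from $\xi$ with terminal time $(T,J)$, with $\inf\varnothing=\infty$. We also use

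$$
h^\varepsilon(\xi,T,J):=\inf_{T'\ge0,\ |T'-T|\le\varepsilon}h(\xi,T',J),
\qquad
W(\xi):=\inf_{T,J}h(\xi,T,J).
\tag{2}
$$

The time window in $h^\varepsilon$ follows [1, Section 5] and replaces the assumption on jump times.

We prove the following.

1. For input-free flows, nominal inner well-posedness is equivalent to four algebraic conditions, and is decidable. It is also necessary if the optimal cost is to be upper semicontinuous, up to a time window, for all continuous costs (Theorem 1).
2. For flows with inputs and continuous $G$, a robust form of inner well-posedness is equivalent to four algebraic conditions, and is decidable (Theorem 2).
3. In both cases, approximate solutions are shadowed at a Hölder rate (Theorem 3). For pre-forward complete systems and locally Lipschitz costs, this gives Hölder bounds for $h^\varepsilon$. If long horizons are penalized, it also gives Hölder bounds for $W$ and its discretization (Theorem 4).
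4. For flows with inputs, nominal inner well-posedness is undecidable (Theorem 5).

The tests require no smoothness of the sets and no transversality.

### 1.2 Organization of the Paper

Section 2 fixes notation and recalls tools. Section 3 defines the two notions of well-posedness. Section 4 presents the tests, and Section 5 the rates. Section 6 discusses the limits of the results, and Section 7 gives examples.

## 2. Preliminaries

The distance from $x$ to $A$ is $|x|_A$, with $|x|_\varnothing=\infty$, and $\mathbb B$ is the closed unit ball. Balls are closed. The letter $c$ denotes constants that may change from line to line and depend on the compact sets and horizons fixed in the context.

### 2.1 Inputs, Trajectories and Solutions

An *input* is a measurable function $u:\mathbb R_{\ge0}\to U$. Inputs are compared in the weak norm

$$\|w\|_*:=\sup_{t\ge0}\Big|\int_0^tw\Big|.$$

Averaging $u$ over a grid of step $\Delta$ gives a piecewise constant input within $\Delta\operatorname{diam}U$ of $u$.

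A *trajectory* solves $\dot x=f(x,u(t))$, with no state constraint. For constant $u$ it is written $\phi^u_t(x)$, or $\phi_t(x)$ if $m=0$. A set *carries a trajectory* if it contains one of positive duration, possibly a constant one.

Consider an arc $x$ on $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, with $t_0=0$ and terminal time $(t_{J+1},J)$, that is continuous on each interval. It is a *$\delta$-solution* with input $u$ if:

- on each interval of positive length, $|x(t,j)|_C\le\delta$ and $\big|x(t,j)-x(t_j,j)-\int_{t_j}^tf(x(s,j),u(s))\,ds\big|\le\delta$;
- for $j<J$, the pair $(x(t_{j+1},j),x(t_{j+1},j+1))$ is within $\delta$ of $\operatorname{gph}G$.

A *solution* is a $0$-solution that starts in $X$. These are the solutions with compact domain in the sense of [3].

For two arcs with the same number of jumps, let

$$d(x,x'):=\max\big(|t-t'|+|x(t,j)-x'(t',j)|\big),$$

where the maximum is over all $j$ and all $t,t'$ that divide the two $j$-th intervals in the same ratio. Otherwise let $d(x,x'):=\infty$.

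We use one standard estimate. Suppose that $y$ is continuous, stays in a given compact set on an interval of bounded length, and satisfies the integral equation for the input $u$ up to an error $\delta$. Then the trajectory $z$ with input $v$ satisfies

$$|z(t)-y(t)|\le c\,\big(|z(0)-y(0)|+\delta+\|u-v\|_*\big),\tag{3}$$

provided the right side is small. This follows by integrating $\int(v_i-u_i)f_i(z)$ by parts and applying Gronwall's inequality.

### 2.2 Tools from Real Geometry

In algorithmic statements, the data are given by quantifier-free formulas in densely encoded polynomials with rational coefficients.

**(T1)** Quantifiers over the reals can be eliminated, in polynomial time when the number of variables is fixed. Semialgebraic sets have smooth stratifications and semialgebraic selections [16].

**(T2)** Let $Lp:=\nabla_xp\cdot f$, with $u$ and any other parameters held constant. For each polynomial $p$ there is $N$ such that $L^{N+1}p$ lies in the ideal generated by $p,Lp,\dots,L^Np$, and the same then holds for all larger $N$. For a fixed number of variables, $N$ is bounded by a polynomial in the degrees [13, Theorem 4].

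For small $t>0$, the sign of $p(\phi_t^u(x))$ is that of the first nonzero Lie derivative. Hence, for semialgebraic $A$, the set

$$\operatorname{In}(A):=\{(x,u)\in\mathbb R^n\times U:\ \phi^u_t(x)\in A\text{ for all small }t>0\}$$

is semialgebraic and computable, and its complement is $\operatorname{In}(\mathbb R^n\setminus A)$ [9, 10]. We omit $u$ when $m=0$.

**(T3)** Let $\Psi(s,\delta)$ be a first-order statement about semialgebraic sets and the map $(t,x,u)\mapsto\phi_t^u(x)$, restricted to a ball and to short times. Suppose that $\Psi$ remains true when $\delta$ decreases, and that for each small $s>0$ it holds for some $\delta>0$. Then there is an integer $k\ge1$ such that $\Psi(s,s^k)$ holds for all small $s>0$. This is polynomial boundedness of the real field with restricted analytic functions [17].

By compactness, (T3) implies *separation*. Given closed semialgebraic sets $A_1,A_2$ and a ball, there is $q$ such that, for small $r$, any point of the ball within $r^q$ of both sets is within $r$ of $A_1\cap A_2$.

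## 3. Two Notions of Inner Well-Posedness

**Definition 1.** $\mathcal H$ is *nominally inner well-posed on $S\subset X$* if, for each solution $x$ from $S$ and each $\varepsilon>0$, every $\xi\in X$ close enough to $x(0,0)$ is the initial point of a solution $x'$ with $d(x,x')\le\varepsilon$. We omit $S$ when $S=X$.

This is the notion of [1, 2]. On bounded sets, solutions are uniformly Lipschitz, so graphical convergence to $x$ amounts to convergence in $d$. Solutions with noncompact domain are handled by truncation and a diagonal argument.

In the spirit of Conley [14], define the *exit set* and its complement in $X$:

$$E:=\{x\in X:\ (x,u)\notin\operatorname{In}(C)\text{ for all }u\in U\},\qquad O:=X\setminus E\subset C.$$

A jump from $x\in D$ has *margin $\delta$* if $x\in E$ or $|x|_{C\setminus D}\ge\delta$. Thus the jump is either forced or enabled at every point of $X$ closer than $\delta$ to $x$.

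**Definition 2.** $\mathcal H$ is *robustly inner well-posed* if, for each solution $x$ with input $u$ and each $\varepsilon>0$, there is $\delta>0$ with the following property. For every $\xi\in X$ with $|\xi-x(0,0)|\le\delta$ and every input $v$ with $\|u-v\|_*\le\delta$, there is a solution $x'$ from $\xi$ with input $v$ such that $d(x,x')\le\varepsilon$ and all jumps of $x'$ have margin $\delta$.

Definition 2 implies Definition 1. It says that a plan can still be executed when the input is sampled or pulse-width modulated and the guards are detected late.

**Lemma 1.** Let $A$ be $C$ or $D$. Suppose that $E$ is closed and $(A\cap O)\times U\subset\operatorname{In}(A)$. Then a trajectory from $A$ stays in $A$ up to and including the first time it meets $E$.

*Proof.* For a piecewise constant input, a trajectory at a point of $A\setminus E$ remains in $A$ a little longer. Since $A$ is closed, the claim follows. Now take any input and a compact interval on which the trajectory avoids $E$. By (3), its approximations with piecewise constant inputs also avoid $E$, so they lie in $A$. So does their limit. ∎

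## 4. Exact Tests for Well-Posedness

### 4.1 Flows without Inputs

Let $m=0$. For $y\in\mathbb R^n$ and $r>0$, let

$$Q=Q(y,r):=\{x\in\mathbb R^n:\ |y|_{G(x)}\ge r\}.$$

This is the set of states from which no jump lands closer than $r$ to $y$. It contains $\mathbb R^n\setminus D$. Choose a finite set $\mathcal P$ of polynomials in $(x,y,r)$ whose signs determine whether $x\in Q(y,r)$. Let $N$ be as in (T2) for all of them, and define

$$Z_R=Z_R(y,r):=\{x:\ |L^kp|\le R\,|p|\text{ at }(x,y,r)\text{ for all }p\in\mathcal P,\ 1\le k\le N\}.$$

The next lemma shows that these semialgebraic sets detect long stays in $Q$. The linear equation in its proof is the one used to count zeros in [13].

**Lemma 2.** Fix $(y,r)$.

(i) For each ball $K$ and each $R$, there is $t_0>0$ such that trajectories from $K\cap Q\cap Z_R$ stay in $Q$ on $[0,t_0]$.

(ii) Suppose that $\xi_i\to x$ and that $\phi_t(x)$ exists on $[0,\varepsilon]$. Then there are $t\in(0,\varepsilon)$ and $R$ such that $\phi_t(\xi_i)\in Z_R$ along a subsequence.

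*Proof.* Let $p\in\mathcal P$. By (T2), along a trajectory the vector $w=(p,Lp,\dots,L^Np)$ solves

$$\dot w=A_p(\phi_t(\xi))\,w,$$

where $A_p$ is a companion matrix with polynomial entries.

(i) If $p(\xi)=0$ and $\xi\in Z_R$, then $w(0)=0$, so $w\equiv0$. If $p(\xi)\ne0$, then for small $t$

$$|w(t)-w(0)|\le ct\,|w(0)|\le ct\,(1+NR)\,|p(\xi)|.$$

So every sign is constant for a time that depends only on $K$ and $R$.

(ii) Let $w_i$ correspond to $\xi_i$. Pass to a subsequence such that, for each $p$, either $w_i(0)=0$ for all $i$ or $w_i(0)/|w_i(0)|$ converges. In the first case, $p$ satisfies the inequalities defining $Z_R$ at all times.

In the second case, $w_i/|w_i(0)|$ converges on $[0,\varepsilon]$ to a nonzero analytic solution of the limiting equation. Its components are the successive derivatives of the first one, so the first component has finitely many zeros. Choose $t$ avoiding these zeros for every $p$. The ratios $|L^kp|/|p|$ at $\phi_t(\xi_i)$ then converge to finite limits. ∎

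Call $x\in X$ *regular* if the following hold for all $R$ and all $(y,r)$ with $x\notin Q(y,r)$. Condition (W1) is required even if there is no such pair.

- **(W1)** $x\notin O\cap\operatorname{cl}E$.
- **(W2)** $x\notin\operatorname{cl}(E\cap Q)$.
- **(W3)** $x\notin O\cap\operatorname{In}(Q)$.
- **(W4)** $x\notin O\cap\operatorname{cl}(X\cap Q\cap Z_R)$.

The first condition says that the ability to flow persists near $x$. The others exclude three ways of missing a jump: stopping too early, starting too late, and arriving too slowly.

**Theorem 1.** Let the flows be input-free, and let $S\subset X$ be forward invariant, meaning that solutions from $S$ stay in $S$. The following are equivalent.

(a) $\mathcal H$ is nominally inner well-posed on $S$.

(b) For every continuous cost, every $\xi\in S$, every $(T,J)$ and every $\varepsilon>0$,

$$\limsup_{X\ni\xi'\to\xi}h^\varepsilon(\xi',T,J)\le h(\xi,T,J).$$

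(c) Every point of $S$ is regular.

The set of regular points is semialgebraic and computable. In particular, nominal inner well-posedness is decidable, in polynomial time for fixed $n$.

*Proof.* For $\xi\in X$, let $\tau(\xi)$ be the supremum of the times for which a solution from $\xi$ can flow without jumping. Then $\tau(\xi)=0$ exactly when $\xi\in E$. If $\phi_{\tau(\xi)}(\xi)$ is defined, it belongs to $E$. Consider two properties of a point $x\in X$.

- **(F)** If $0<T<\tau(x)$, then $\tau(\xi)\ge T$ for all $\xi\in X$ near $x$.
- **(J)** If $x\notin Q(y,r)$ and $\varepsilon>0$, then every $\xi\in X$ near $x$ satisfies $\phi_t(\xi)\notin Q(y,r)$ for some $t\le\min\{\varepsilon,\tau(\xi)\}$.

*(a) implies (b).* Approximate a nearly optimal solution.

*(b) implies (F) and (J) on $S$.* For (F), take $J=0$ and the zero cost. For (J), take $(T,J)=(0,1)$ and the cost $|\eta-y|$. Then $h(x,0,1)=|y|_{G(x)}<r_1$ for some $r_1<r$. Hence every $\xi\in X$ near $x$ has a solution with one jump and duration at most $\varepsilon$ that ends within $r_1$ of $y$. Its jump lands within $r_1+c\varepsilon$ of $y$, which is less than $r$ for small $\varepsilon$.

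*(F) and (J) at $x$ imply that $x$ is regular.* Property (F) gives (W1). If (W2) fails, nearby points of $E\cap Q$ violate (J). If (W3) fails, the points $\phi_s(x)$ with small $s>0$ violate (J). If (W4) fails, nearby points of $X\cap Q\cap Z_R$ violate (J), by Lemma 2(i).

*(c) implies (F) on $S$.* For $t\le T<\tau(x)$, the point $\phi_t(x)$ lies in $S\cap O$, hence outside $\operatorname{cl}E$. Nearby trajectories therefore avoid $E$ on $[0,T]$.

*(c) implies (J) on $S$.* Suppose that (J) fails at $x\in S$. Then there are $(y,r)$ with $x\notin Q$, a number $\varepsilon>0$, and points $\xi_i\to x$ in $X$ such that

$$\phi_t(\xi_i)\in Q\qquad\text{for all }t\le\min\{\varepsilon,\tau(\xi_i)\}.$$

If $\tau(\xi_i)\to0$ along a subsequence, the points $\phi_{\tau(\xi_i)}(\xi_i)\in E\cap Q$ converge to $x$. This contradicts (W2).

Otherwise, decrease $\varepsilon$ so that $\tau(\xi_i)\ge\varepsilon$ for large $i$ and $\phi_t(x)$ exists on $[0,\varepsilon]$. Since $C$ is closed, $\phi_t(x)\in S\cap O$ for $t<\varepsilon$. By (W3) and (T2), we may decrease $\varepsilon$ again so that $\phi_t(x)\notin Q$ on $[0,\varepsilon]$. Lemma 2(ii) gives $t\in(0,\varepsilon)$, $R$ and a subsequence with $\phi_t(\xi_i)\in X\cap Q\cap Z_R$. These points converge to $\phi_t(x)$, which contradicts (W4) at $\phi_t(x)$.

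*(F) and (J) on $S$ imply (a).* Let $x$ be a solution from $S$, and let $\xi_i\to x(t_j,j)$ in $X$. By (F), the $\xi_i$ can flow for times converging to $t_{j+1}-t_j$, and the endpoints converge to $x(t_{j+1},j)$. If a jump follows, apply (J) with $y=x(t_{j+1},j+1)$ and with $r,\varepsilon$ tending slowly to zero. This extends the flows by vanishing times and provides jumps to points of $X$ that converge to $y$. Induction on $j$ gives (a).

Finally, (W1)–(W4) are first-order conditions in a number of variables that depends only on $n$. The algorithmic claims follow from (T1) and (T2). ∎

Theorem 1 also covers the perturbation hypothesis of [1].

**Corollary 1.** Let $\mathcal H_\delta$, $\delta\in[0,1]$, be systems with input-free flows and $\mathcal H_0=\mathcal H$. Suppose that adjoining $\delta$ as a constant state gives a system satisfying Assumption 1. Then it is decidable whether $\mathcal H$ is nominally inner well-posed and, at the same time, $\{\mathcal H_\delta\}$ is an inner well-posed perturbation of $\mathcal H$ in the sense of [1].

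*Proof.* The two properties together amount to the first-order condition $X\subset\liminf_{\delta\downarrow0}X_\delta$ and nominal inner well-posedness of the augmented system on the forward invariant set $X\times\{0\}$. ∎

### 4.2 Flows with Inputs

For a closed semialgebraic set $A$ and $x\in A$, the *paratingent cone* $P_A(x)$ consists of all limits of $(b_i-a_i)/t_i$ with $a_i,b_i\in A$, $a_i\to x$ and $t_i\downarrow0$. Its graph is closed. Hence

$$A':=\{x\in A:\ f(x,U)\cap P_A(x)\ne\varnothing\}$$

is closed and semialgebraic. Write $A^{(k)}$ for the result of applying this operation $k$ times. The iteration is a variant of the zero dynamics algorithm [15]. We need a quantitative form of it that is uniform over measurable inputs.

**Lemma 3.** A closed semialgebraic set $A$ carries no trajectory if and only if $A^{(n+1)}=\varnothing$. In that case, for each ball $K$ there is $k$ such that, for all small $s>0$, no trajectory from $K$ stays within $s^k$ of $A$ on $[0,s]$.

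*Proof.* A trajectory in $A$ has its derivative in $P_A$ almost everywhere, so it lies in the closed set $A'$. Thus $A^{(n+1)}=\varnothing$ excludes trajectories.

Conversely, suppose that $A\ne\varnothing$ and $\dim A'=\dim A$. Then $A'$ contains a smooth manifold that is open in $A$, and there $P_A$ is the tangent space. On an open piece of this manifold, there is a smooth selection $u(x)\in U$ with $f(x,u(x))$ tangent to it. This produces a trajectory in $A$. So if $A$ carries no trajectory, the dimension drops at each step and $A^{(n+1)}=\varnothing$.

For the last claim, we may intersect $A$ with a larger ball and assume that it is compact. We use induction on $\dim A$, the empty set being trivial. Let $k'$ be an exponent for $A'$.

For each $r>0$ there is $\eta>0$ such that

$$|b-a-tf(a,u)|\ge\eta t\qquad\text{for all }a,b\in A,\ |a|_{A'}\ge r,\ u\in U,\ 0<t\le\eta.\tag{4}$$

Indeed, a sequence of counterexamples with $\eta\to0$ would have a limit point $a\in A'$ with $|a|_{A'}\ge r$. By (T3), we can take $\eta=r^l$ for small $r$.

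Put $r=s^{k'+1}$, $t=r^{l+1}$ and $\delta=r^{2l+2}$. Suppose that a trajectory $z$ stays within $\delta$ of $A$ on $[0,s]$. By induction, at some $t_1\le s/2$ we have

$$|z(t_1)|_{A'}>(s/2)^{k'}\ge r+\delta.$$

Choose $a,b\in A$ within $\delta$ of $z(t_1)$ and $z(t_1+t)$, respectively. Let $\bar u\in U$ be the mean of the input between these two times. Since $f$ is affine in $u$, inequality (4) gives

$$r^{2l+1}\le|b-a-tf(a,\bar u)|\le2\delta+ct(\delta+t)\le c\,r^{2l+2}.$$

This is false for small $s$. ∎

Define

$$\Sigma:=(E\cap C)\cup\big(D\cap\operatorname{cl}(C\setminus D)\big)\subset C.$$

**Theorem 2.** Suppose that $G$ is continuous relative to $D$. Then $\mathcal H$ is robustly inner well-posed if and only if:

- **(R1)** $E$ is closed and $O\times U\subset\operatorname{In}(C)$;
- **(R2)** $E\setminus D$ is closed;
- **(R3)** $(D\cap O)\times U\subset\operatorname{In}(D)$;
- **(R4)** $\Sigma^{(n+1)}=\varnothing$.

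These conditions are decidable, in polynomial time for fixed $n$ and $m$.

*Proof.* The last claim follows from (T1) and (T2). Sufficiency is a special case of Theorem 3 below. We prove necessity.

Suppose that a solution flows from $x$ for a time $T>0$ with some input $u$. Given $\bar u\in U$, let $v$ equal $\bar u$ on a short initial interval and $u$ afterwards. Definition 2 with $\varepsilon=T/2$ shows that $(\xi,\bar u)\in\operatorname{In}(C)$ for all $\xi\in X$ in a neighborhood of $x$ that does not depend on $\bar u$. This proves (R1). It also shows that no input allows flow from a point of $E$.

Consequently, no solution can flow or jump from a point of $E\setminus D$. Such points cannot approach a point of $D$, from which a jump is possible. This proves (R2).

If (R3) fails at $(x,u)$, then $\phi_t^u(x)\in C\setminus D$ on some interval $(0,t_0]$, by (R1) and (T2). Start at $\phi_s^u(x)$, for small $s>0$, with the constant input $u$. No jump is possible before time $t_0-s$, so the immediate jump from $x$ cannot be approximated.

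Finally, suppose that a trajectory $z$ lies in $\Sigma$ on $[0,T]$, with $T>0$. It is a solution, so $z(t)\notin E$ for $t<T$. Hence $z(t)\in D\cap\operatorname{cl}(C\setminus D)$, and no jump from $z(t)$ has a positive margin. Definition 2 therefore fails for the immediate jump from $z(0)$, with $\xi=z(0)$ and the input of $z$. So $\Sigma$ carries no trajectory, and Lemma 3 gives (R4). ∎

## 5. Hölder Regularity and Approximation of the Optimal Cost

In this section we assume one of the following.

- **(I)** The flows are input-free and every point of $X$ is regular.
- **(II)** $G$ is continuous relative to $D$, and (R1)–(R4) hold.

In both cases $E$ is closed and Lemma 1 applies to $C$.

### 5.1 Shadowing of Approximate Solutions

The main difficulty is that $E$ is defined through constant inputs, while a measurable input may oscillate infinitely often near $E$. The next proof overcomes this by deforming the input.

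**Proposition 1.** For each ball $K$ there is an integer $k\ge1$ such that the following hold for all small $s>0$.

- **(E1)** No trajectory from $E\cap K$ stays within $s^k$ of $C$ on $[0,s]$.
- **(E2)** Let $x\in K$, $y\in G(x)$, $\xi\in X$ and $|\xi-x|\le s^k$. For every input, some solution from $\xi$ flows for a time at most $s$ and then jumps to a point within $s$ of $y$. In case (II), the jump has margin $s^k$.

*Proof.* Both claims persist when $k$ increases. All trajectories below stay in a fixed larger ball, and auxiliary exponents refer to that ball.

*Step 1: (E1) for constant inputs.* Fix a small $s$. There is $\delta>0$ such that no trajectory with constant input from a point of $E$ in the ball stays within $\delta$ of $C$ on $[0,s]$. Otherwise, since $E$ is closed and $U$ is compact, a limit would flow in $C$ from a point of $E$. By (T3), we may take $\delta=s^{k_0}$.

*Step 2: case (I).* Step 1 is (E1). For fixed $s$, claim (E2) holds with some $\delta>0$ in place of $s^k$. Otherwise there are counterexamples with $(x_i,y_i)\to(x,y)\in\operatorname{gph}G$ and $\xi_i\to x$. These contradict property (J) at $x$ with $r=\varepsilon=s/2$. Now apply (T3).

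*Step 3: (E1) in case (II).* Let $k_1$ be the exponent of Lemma 3 for $\Sigma$. Let $q$ be a separation exponent for the pairs $(E,C)$ and $(D,\operatorname{cl}(C\setminus D))$. Put

$$r=s^{k_1q},\qquad\sigma=r^2,\qquad\eta=\sigma^{k_0+1}.$$

Suppose that a trajectory $z$ from $E\cap K$, with input $u$, stays within $\eta^2$ of $C$ on $[0,s]$.

At some $t_1\le s$ we have $|z(t_1)|_\Sigma>s^{k_1}$. Since $E\cap C\subset\Sigma$, separation gives $|z(t_1)|_E>r$. Let $t_0$ be the last time before $t_1$ at which $|z|_E=\eta$. Speeds are bounded, so $t_1-t_0\ge(r-\eta)/c>\sigma$.

Choose $\xi\in C$ within $\eta^2$ of $z(t_0)$, a piecewise constant input $v$ with $\|u-v\|_*\le\eta^2$, and any $\bar u\in U$. For $\lambda\in[0,\sigma]$, let $y_\lambda$ be the trajectory on $[t_0,t_1]$ that starts at $\xi$, uses $\bar u$ on $[t_0,t_0+\lambda)$, and uses $v$ afterwards. Let $\Lambda$ be the set of $\lambda$ for which $y_\lambda$ lies in $C$. We show that $\Lambda=[0,\sigma]$.

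- By (3), $y_0$ stays within $c\eta^2<\eta$ of $z$, so it avoids $E$. Lemma 1 gives $0\in\Lambda$.
- The set $\Lambda$ is closed, because $C$ is closed.
- Let $\lambda\in\Lambda$. The input of $y_\lambda$ is piecewise constant, so $y_\lambda(t)\notin E$ for $t<t_1$ by the definition of $E$. Also $|y_\lambda(t_1)-z(t_1)|\le c(\eta^2+\sigma)<r$, so $y_\lambda(t_1)\notin E$. Since $E$ is closed, $y_{\lambda'}$ avoids $E$ for $\lambda'$ near $\lambda$. By Lemma 1, $\Lambda$ is open in $[0,\sigma]$.

Thus $\sigma\in\Lambda$, and $\phi_t^{\bar u}(\xi)\in C$ on $[0,\sigma]$. But $\xi$ is within $2\eta$ of a point of $E$. The trajectory from that point with input $\bar u$ stays within $c\eta<\sigma^{k_0}$ of $C$ on $[0,\sigma]$, contrary to Step 1. Since $\eta^2$ is a power of $s$, this proves (E1).

*Step 4: (E2) in case (II).* The map $G$ is uniformly continuous in the Hausdorff metric on compact subsets of $D$, hence Hölder continuous there by (T3). So it suffices to reach a point of $D$ with margin $s^k$ within time $s$. Replacing $s$ by a power of $s$ then gives (E2).

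Let $z$ be the trajectory from $\xi$. Suppose first that it meets $E$ within time $s$. By Lemma 1, it is a solution up to the first such time. The meeting point is within $cs$ of $D\cap K$. By (R2), the set $E\setminus D$ is at a positive distance from $D\cap K$. So the meeting point lies in $D\cap E$, as required.

Otherwise, $z$ lies in $C$ on $[0,s]$. The trajectory $z'$ from $x$ with the same input stays within $cs^k$ of $z$. If $k$ is large, $z'$ cannot meet $E$ during $[0,s/2]$. Indeed, it would then remain within $cs^k$ of $C$ for a further time $s/2$, contrary to (E1). By Lemma 1 and (R3), $z'$ lies in $D$ on $[0,s/2]$, so $|z|_D\le cs^k$ there.

At some $t\le s/2$ we have $|z(t)|_\Sigma>(s/2)^{k_1}$. For $k>k_1q$, separation gives

$$|z(t)|_{C\setminus D}>(s/2)^{k_1q}\ge s^k.$$

Since $z(t)\in C$, this point lies in $D$ and has the required margin. ∎

**Theorem 3.** Assume (I) or (II). For each ball $K$ there is $\alpha\in(0,1)$ such that the following holds for each $(T,J)$ and all sufficiently small $\delta>0$.

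Let $\tilde x$ be a $\delta$-solution in $K$ with input $u$, duration at most $T$ and at most $J$ jumps. Let $\xi\in X$ satisfy $|\xi-\tilde x(0,0)|\le\delta$, and let $v$ be an input with $\|u-v\|_*\le\delta$. Then there is a solution $x$ from $\xi$ with input $v$ such that

$$d(x,\tilde x)\le\delta^{\alpha^{J+1}}.$$

In case (II), all jumps of $x$ have margin $\delta$.

*Proof.* Take $k$ from Proposition 1 for $K+\mathbb B$. Put $\alpha=1/(2k^2)$ and $\varepsilon_j=\delta^{\alpha^j}$. Let $[t_j,t_{j+1}]$ be the intervals of $\tilde x$. Suppose that $x$ has been constructed up to the start $t_j'$ of its $j$-th interval, with

$$|t_j'-t_j|+|x(t_j',j)-\tilde x(t_j,j)|\le\varepsilon_j.$$

This holds for $j=0$.

Put $\ell=t_{j+1}-t_j$, and let $z$ be the trajectory from $x(t_j',j)$ with input $v(t_j'+\cdot)$. Inputs are bounded, so $\|v(t_j'+\cdot)-u(t_j+\cdot)\|_*\le c\varepsilon_j$. By (3),

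$$|z(t)-\tilde x(t_j+t,j)|\le c\varepsilon_j\qquad\text{on }[0,\ell].$$

Let $\ell'$ be the smaller of $\ell$ and the first time at which $z$ meets $E$. By Lemma 1, $x$ can follow $z$ on $[0,\ell']$. If $\ell'<\ell$, then $z(\ell')\in E$ and $z$ stays within $c\varepsilon_j$ of $C$ on $[\ell',\ell]$. So (E1) gives $\ell-\ell'\le c\varepsilon_j^{1/k}$. If this is the last interval, stop.

Otherwise, take $(x^*,y^*)\in\operatorname{gph}G$ within $\delta$ of the next jump of $\tilde x$. The point $z(\ell')\in X$ is within $c\varepsilon_j^{1/k}$ of $x^*$. Apply (E2) with $s^k=c\varepsilon_j^{1/k}\ge\delta$. The flow continues for a time at most $s$, and then $x$ jumps to a point within $s$ of $y^*$.

In either case the errors on this interval, and immediately after the jump if there is one, are at most $c\varepsilon_j^{1/k^2}$. For small $\delta$ this is at most $\varepsilon_{j+1}$, which completes the induction. ∎

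A solution is a $\delta$-solution for every $\delta$, so the proof of Theorem 2 is now complete.

### 5.2 Consequences for the Optimal Cost

Recall that $\mathcal H$ is *pre-forward complete* if every maximal solution is bounded or complete. The set reached from a compact set over a bounded hybrid horizon is then bounded [3, Chapter 6].

Fix a ball $K$, a tolerance factor $\kappa$ and a step $\Delta$. An *Euler path* is a finite sequence in $K$ whose steps are of two kinds:

- flow steps $x^+=x+\Delta f(x,u)$, with $u\in U$ and $|x|_C\le\kappa\Delta$;
- jump steps, with $|(x,x^+)|_{\operatorname{gph}G}\le\kappa\Delta$.

A path with $N$ flow steps, $J$ jump steps and endpoint $\eta$ costs $\mathcal J(N\Delta,J,\eta)$. Let $W_\Delta(\xi)$ be the infimal cost of paths from $\xi$.

**Theorem 4.** Assume (I) or (II). Suppose that $\mathcal H$ is pre-forward complete and that $\mathcal J$ is locally Lipschitz in $(T,\eta)$ for each $J$. Let $K_0\subset X$ be compact.

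(i) For each $(T,J)$ there are $c,\beta>0$ such that, for all sufficiently close $\xi,\xi'\in K_0$,

$$h^\varepsilon(\xi',T,J)\le h(\xi,T,J)+c\varepsilon,\qquad\varepsilon=|\xi-\xi'|^\beta.$$

Suppose also that $\inf_\eta\mathcal J(T,J,\eta)\to\infty$ as $T+J\to\infty$.

(ii) $W$ is Hölder continuous on $K_0$.

(iii) For a sufficiently large ball $K$ and a sufficiently large $\kappa$, there are $c,\beta>0$ such that

$$|W_\Delta(\xi)-W(\xi)|\le c\Delta^\beta$$

for all $\xi\in K_0$ and all small $\Delta$. Moreover, if a path from $\xi$ costs at most $W_\Delta(\xi)+\Delta$, then its piecewise constant input admits a true solution from $\xi$ that costs at most $W(\xi)+c\Delta^\beta$.

*Proof.* (i) The solutions from $K_0$ with terminal time $(T,J)$ lie in a common ball. Apply Theorem 3 to each solution from $\xi$, with $\delta=|\xi-\xi'|$.

(ii) The trivial solution, and likewise the trivial path, costs $\mathcal J(0,0,\xi)$. Choose $\bar T$ such that $\mathcal J(T,J,\eta)>1+\max_{K_0}\mathcal J(0,0,\cdot)$ whenever $T+J>\bar T$. Only horizons with $T+J\le\bar T$ then matter. Theorem 3 gives $W(\xi')\le W(\xi)+c|\xi-\xi'|^\beta$ for close points, and the roles of $\xi$ and $\xi'$ can be exchanged.

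(iii) Let the interior of $K$ contain the closure of the set reached from $K_0$ with $t+j\le\bar T$. The linear interpolant of a path with $N\Delta+J\le\bar T$ is a $c\Delta$-solution in $K$. By Theorem 3, its input admits a solution from $\xi$ whose cost differs by at most $c\Delta^\beta$. Hence $W\le W_\Delta+c\Delta^\beta$.

Conversely, take a solution with $T+J\le\bar T$. On an interval of length $\ell$, perform $\lfloor\ell/\Delta\rfloor$ Euler steps from the exact initial point of that interval, using averages of the input. If a jump follows, step to the exact point after the jump. By (3), the nodes stay within $c_0\Delta$ of the solution, and the last node of each interval is within $c_0\Delta$ of its endpoint. The constant $c_0$ does not depend on $\kappa$. For $\kappa\ge c_0$ and small $\Delta$, this is an Euler path whose cost differs by at most $c\Delta$. Hence $W_\Delta\le W+c\Delta$. The two estimates together give the last assertion. ∎

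## 6. Remarks on the Limits of Exact Tests

For flows with inputs, Theorem 2 tests a stronger property than Definition 1. Some change of this kind is unavoidable. The next proof combines a two-phase simulation of a map by a flow [19] with a cone construction in the spirit of [20].

**Theorem 5.** Nominal inner well-posedness is undecidable for systems satisfying Assumption 1, even when $D=\varnothing$ and the $f_i$ have degree at most two. Here the dimensions are part of the input.

*Proof.* Let $g(a)=\operatorname{sat}(Aa)$, where $A$ is a rational $\nu\times\nu$ matrix and $\operatorname{sat}$ truncates each coordinate to $[-1,1]$. It is undecidable whether the origin is globally asymptotically stable for $g$ [18].

Put $I=[-1,1]^\nu$. By compactness, global asymptotic stability is equivalent to $\bigcap_kg^k(I)=\{0\}$, and it then holds uniformly on $I$. If it fails, some nonzero point has an infinite backward orbit in $I$.

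On $Y=I\times I\times S^1$, with points $\zeta=(a,b,\theta)$, define a continuous semialgebraic vector field $\Phi$ by

$$a'=2\theta_1^-\rho(b-a),\qquad b'=2\theta_1^+\rho(g(a)-b),\qquad\theta'=(-\theta_2,\theta_1).$$

Here $\theta_1^\pm=\max\{\pm\theta_1,0\}$, and $\rho$ applies $t\mapsto\operatorname{sign}(t)|t|^{1/2}$ to each coordinate.

In each half-turn of $\theta$, one of $a,b$ is constant and the other moves monotonically to its target. It reaches the target, since the square root of each coordinate error is at most $\sqrt2$ and decreases at rate $|\theta_1|$, whose integral is $2$. So $\Phi$ generates a continuous semiflow on $Y$, and a full turn from $\theta=(0,-1)$ sends $(a,b)$ to $(g(a),g(a))$. In the stable case, $(a,b)\to0$ uniformly on $Y$. In the other case, some orbit defined on all of $\mathbb R$ has $(a,b)\ne0$ at time zero.

Now let

$$U=\operatorname{con}\{(\zeta,|\zeta|^2,\zeta+w\Phi(\zeta)):\ \zeta\in Y,\ \tfrac12\le w\le1\},\qquad C=\{(s,s\zeta,0):\ s\ge0,\ \zeta\in Y\}.$$

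Take $D=\varnothing$ and the dynamics

$$\dot s=1,\qquad\dot p=u_3,\qquad\dot z=|p|^2-2s\,p\cdot u_1+s^2u_2,$$

where $u=(u_1,u_2,u_3)$ is split into the three blocks above. These data are computable from $A$ and satisfy Assumption 1.

The derivative $\dot z$ is a convex combination of terms $|p-s\zeta|^2$. For $s>0$, it vanishes only if every term has $\zeta=p/s$. The solutions are therefore exactly the curves $(s,s\zeta(s),0)$ with

$$\frac{d\zeta}{ds}=\frac{w(s)}{s}\,\Phi(\zeta),\qquad w(s)\in[\tfrac12,1].$$

A solution that starts at $s>0$ can be approximated from nearby points by using the same $w$ as a function of elapsed time. It remains to examine the origin.

In the unstable case, the orbit defined on $\mathbb R$, evaluated at $\log s$, gives a solution from the origin with $(a,b)\ne0$ at $s=1$. There are initial points arbitrarily near the origin with $(a,b)=0$, and all their solutions keep $(a,b)=0$. So Definition 1 fails.

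In the stable case, every solution from the origin has $(a,b)\equiv0$, because $\int_0^sw(t)\,dt/t=\infty$. Fix such a solution, and start a second one from any point with small $s_0>0$. On $[s_0,e^{4\pi}s_0]$, a constant $w$ can advance $\theta$ by any angle in $[2\pi,4\pi]$. Use this to match the two angles, and then copy $w(s)$. At equal values of $s$, the two solutions differ by $O(s)$. Once the angles agree, they differ by $s|(a,b)|$, and $|(a,b)|$ is small when $s/s_0$ is large. They are therefore uniformly close on bounded intervals as $s_0\to0$, and Definition 1 holds. ∎

The positive results have three further restrictions.

- Theorem 1 tests forward invariant sets. It does not decide well-posedness at an arbitrary single initial condition.
- Definition 2 requires flows to survive all weakly small input changes. It excludes state constraints that can be maintained only by steering. It also excludes some systems that meet the sufficient conditions of [1] for the nominal property.
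- The exponent $\alpha$ in Theorem 3 is not given explicitly.

## 7. Examples

### 7.1 Bouncing Ball with Thrust

Let $\dot p=v$ and $\dot v=-\gamma+u$, with $\gamma>0$ and $|u|\le\bar u$. Take $C=\{p\ge0\}$, $D=\{p=0,\ v\le0\}$ and

$$G(0,v)=\{0\}\times\big(-\lambda v+[w_1,w_2]\big),\qquad\lambda\ge0,\quad0\le w_1\le w_2.$$

The case $\bar u=0$ is the example of [1]. The inward-pointing condition (B2) of [1] fails at the origin for every $\bar u$.

If $\bar u<\gamma$, then $E=\Sigma=D$, and (R1)–(R3) hold. Also $\Sigma'=\{0\}$ and $\Sigma''=\varnothing$. If $\bar u\ge\gamma$, the origin lies in $O\cap\operatorname{cl}E$. So the system is robustly inner well-posed exactly when $\bar u<\gamma$. In that case Theorem 4 applies, including at initial conditions that graze the floor.

### 7.2 Invariance Is Not Enough

Let $\dot a=b^2$, $\dot b=0$, $C=\{a\ge0\}$ and $D=\{a\ge b^k\}$, with $k\in\{2,4\}$. Let $G$ be the identity on $D$. For both values of $k$, the sets $C$ and $D$ are forward invariant, $E=\varnothing$, and (W1)–(W3) hold.

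The time needed to reach $D$ from $(0,b)$, with $b\ne0$, is $b^{k-2}$. The system is nominally inner well-posed for $k=4$, but not for $k=2$. Only (W4) separates the two cases. Neither system is robustly inner well-posed, since $\Sigma$ contains an equilibrium.

### 7.3 The Exponent Must Decay Geometrically

Let $\dot a=1$ and $\dot b=0$, with

$$C=\{a\ge-2,\ a^3\le b,\ |b|\le1\},\qquad D=\{a^3=b,\ |b|\le1\},\qquad G(a,b)=(-2,a).$$

Here $E=\Sigma=D$, $\Sigma'=\{0\}$ and $\Sigma''=\varnothing$, so (II) holds. Each jump replaces $b$ by its cube root.

Take the cost $|\eta_2|$ and $T=2J+1$. Then $h((-2,b),T,J)=|b|^{3^{-J}}$ for small $b$, and a time window does not change this value. So the exponent in Theorem 4(i) is at most $3^{-J}$. The geometric dependence on $J$ in Theorem 3 cannot be avoided.

## 8. Conclusion

Under Assumption 1, nominal inner well-posedness is decidable when decisions are made only at jumps, and undecidable when they are also made during flows. With a continuous jump map, requiring robustness to input errors and guard margins restores an exact test. Both tests yield Hölder shadowing and, under the hypotheses of Theorem 4, convergence rates for the discretized optimal cost. Explicit exponents and the treatment of terminal constraints are left open.
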